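# The Minimax Regret of Fixed-Rank Online Assortment with Dual Contexts and Gaussian Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform shows each of $T$ users at most $K$ of $N$ items. Choices follow a multinomial logit model with utility $p^\top\Phi^*q$, where $q\in\mathbb R^{d_1}$ describes the user, $p\in\mathbb R^{d_2}$ describes the item, and $\Phi^*$ has rank at most $r$. We determine the minimax regret over all catalogs for fixed $r\ge2$, Gaussian users with known law, a bounded utility scale, and horizons beyond a polynomial threshold. Up to factors logarithmic in $d_1,d_2,K,T$, it is $\sqrt{DT}$, where
$$D=d_1+d_2L+d_2\sqrt{d_1\min\{L,\sqrt{d_2}\}},\qquad L=\min\{\log N,d_2\}.$$
For catalogs of unrestricted size, the rate is $(d_1^{1/2}+d_2+d_1^{1/4}d_2^{5/8})\sqrt T$. No condition is placed on the singular values of $\Phi^*$ or the geometry of the items. The lower bound needs $N\ge Kd_2$ and a utility scale of at least $1+\log K$. The policy attaining the rate is not computationally efficient.

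***Keywords—*** assortment selection, contextual bandit, low-rank matrix, minimax regret

## 1 Introduction

An online retailer has many products and few display slots, and it must learn what to show from the purchases it observes. Lee, Sun and Liu (2024) formulated this task as Low-rank Online Assortment with Dual-contexts (LOAD): users and items both have features, which interact through a low-rank matrix. Their ELSA-UCB policy estimates the singular subspaces from random assortments and then acts optimistically in a reduced model. Its stated regret is $\tilde O((d_1+d_2)r\sqrt T)$, with constants that grow as the smallest nonzero singular value of $\Phi^*$ shrinks.

This leaves open how much the low-rank structure is worth. If $d_1=d_2=d$ and the catalog has polynomial size, a policy that ignores the rank already has regret $\tilde O(d\sqrt T)$. A count of parameters suggests that $\sqrt{dT}$ might be possible.

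We answer the question for fixed rank, Gaussian users with known law, and long horizons. In the example above the answer is $d^{3/4}\sqrt T$. In general it is $\sqrt{DT}$, with
$$D=\underbrace{d_1}_{\text{user factors}}+\underbrace{d_2L}_{\text{item factors}}+\underbrace{d_2\sqrt{d_1\min\{L,\sqrt{d_2}\}}}_{\text{search}},\qquad L=\min\{\log N,d_2\}.\tag{1}$$
Theorem 1 gives the upper bound for every catalog and capacity. Theorem 2 gives a matching catalog when $r\ge2$, $N\ge Kd_2$, and the utility scale is at least $1+\log K$.

The first two terms of (1) are the costs of learning one side when the other is known. The third arises because neither side is known. To learn the user factors, the platform must find items that respond to them, and it must recognize those items without knowing the factors. This search becomes harder as the catalog grows, but only until $\log N$ reaches $\sqrt{d_2}$. Beyond that point, an adaptive search can amplify a weak response into a strong one.

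The table compares coefficients of $\sqrt T$ at fixed rank, omitting logarithms. The earlier bounds allow more general users than ours.

| Approach | General | $d_1=d_2=d$, polynomial $N$ | $d_1=d^2$, $d_2=d$, any $N$ |
|---|---|---|---|
| Ignoring the rank | $\sqrt{d_1d_2\min\{\log N,d_1d_2\}}$ | $d$ | $d^3$ |
| ELSA-UCB | $d_1+d_2$ | $d$ | $d^2$ |
| Online regression ($K=1$, linear rewards) | $\sqrt{d_2(d_1+d_2)}$ | $d$ | $d^{3/2}$ |
| Minimax rate (this paper) | $\sqrt D$ | $d^{3/4}$ | $d^{9/8}$ |

The analysis has two main difficulties. For the upper bound, power iteration is unavailable because an arbitrary catalog need not contain the direction one wants to try. We replace it by a weak optimization lemma that holds in every norm. For the lower bound, the platform must be prevented from steering toward the best item through many slightly correlated items. We show that, in a random catalog, only polynomially many items ever look promising, and that each is unlikely to be useful when it first does.

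### 1.1 Related Work

- **Contextual assortment selection.** With $k$ unstructured parameters, regret $\tilde O(k\sqrt T)$ is attainable (Chen, Wang and Zhou, 2020; Lee and Oh, 2024). So is $\tilde O(\sqrt{kT\log N})$ (Oh and Iyengar, 2021; Zhang et al., 2026). Kallus and Udell (2020) use low rank with finitely many user types. Cai et al. (2023) use it with a bilinear revenue model.

- **Low-rank bandits.** Subspace exploration followed by a reduced bandit goes back to Jun et al. (2019). The reduction of Foster et al. (2020), applied to a cover of the low-rank matrices, gives the third row of the table. Yang et al. (2022) obtain the analogue of the first two terms of (1) for well-conditioned multi-task problems on the unit ball. Jedra et al. (2024) treat finitely many contexts under incoherence and conditioning assumptions. Adaptive amplification on the ball is due to Lattimore and Hao (2021) and Huang et al. (2021).

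- **Testing before learning.** Kong, Valiant and Brunskill (2020) show that, with $N$ unrelated arms and Gaussian contexts, estimating the optimal value to accuracy $\varepsilon$ takes about $N\sqrt{d_1}/\varepsilon^2$ samples. This is the closest precursor of our search term for small catalogs. We use their idea of estimating inner products from independent samples. Our outer loop is a form of policy elimination (Dudík et al., 2011).

### 1.2 Notations

Put $\ell=\log(d_1d_2KT)$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$, but never powers of $\log N$. The letters $c,C$ denote absolute constants, and $C_B$ depends only on the utility scale $B$ defined below. We write $\mathrm{poly}$ for a quantity at most $C_B(d_1d_2\ell)^C$.

The norm $\|\cdot\|$ is the Euclidean or operator norm. The orthogonal projection onto $H$ is $P_H$, and $\operatorname{sym}M=(M+M^\top)/2$. The letter $Z$ denotes a fresh matrix of independent standard normal entries.

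## 2 Problem Formulation

The catalog has at most $N\ge3$ items, with known features $p_i\in\mathbb R^{d_2}$ and revenues $\rho_i\in[0,1]$. The no-purchase option has $p_0=0$ and $\rho_0=0$. In round $t$ the platform sees $q_t$, offers a set $S_t$ with $|S_t|\le K$, and observes a choice $i_t$ drawn from $\mathsf p_{\Phi^*}(\cdot\mid q_t,S_t)$, where
$$\mathsf p_\Phi(i\mid q,S)=\frac{\exp(p_i^\top\Phi q)}{\sum_{j\in S\cup\{0\}}\exp(p_j^\top\Phi q)},\qquad i\in S\cup\{0\}.$$
With $R(q,S,\Phi)=\sum_{i\in S}\rho_i\,\mathsf p_\Phi(i\mid q,S)$, the regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big[\max_{|S|\le K}R(q_t,S,\Phi^*)-R(q_t,S_t,\Phi^*)\Big].$$

A *rule* $\pi$ maps each user to a distribution over assortments. Its value is $J(\pi,\Phi)=\mathbb E\,R(q,S,\Phi)$, where $S\sim\pi(q)$.

## 3 Algorithm

We describe the policy for users $q=(1,g)$ with $g$ standard normal; see Section 4.1. Write $m=d_1$ and $d=d_2$. Let $\Theta$ be the set of matrices $\Phi$ of rank at most $r$ with $\max_i\|\Phi^\top p_i\|\le B$.

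We may assume that $r\le d$ and that the items span $\mathbb R^d$. Take as a basis $d$ items of maximal absolute determinant. Then $e_1,\dots,e_d$ are items and $\|p_i\|_\infty\le1$. Let $\pi_0$ offer one of these basis items, chosen uniformly.

### 3.1 Experiments with Near-Optimal Rules

Let $\mathcal I_\Phi(q,S)$ be the covariance of $p_i$ under $i\sim\mathsf p_\Phi(\cdot\mid q,S)$. For $X\in\mathbb R^{d\times m}$, define
$$\|X\|_{\pi,\Phi}^2=\mathbb E\big[(Xq)^\top\mathcal I_\Phi(q,S)(Xq)\big],\qquad S\sim\pi(q).$$

The policy runs in epochs. Each has a reference $\hat\Phi\in\Theta$ and a tolerance $\varepsilon$. Within an epoch, put
$$\Pi=\Pi(\hat\Phi,\varepsilon)=\{\pi:J(\pi,\hat\Phi)\ge\max_{\pi'}J(\pi',\hat\Phi)-\varepsilon\},$$
and write $\|X\|_\pi=\|X\|_{\pi,\hat\Phi}$ and $\|X\|_\Pi=\sup_{\pi\in\Pi}\|X\|_\pi$. Let $V(\pi)$ be the operator of the quadratic form $\|\cdot\|_\pi^2$. The epoch is *valid* if $\|\hat\Phi-\Phi^*\|_\Pi\le\varepsilon/8$.

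An *experiment* of size $n$ with $\pi\in\Pi$ plays $(1-\varepsilon)\pi+\varepsilon\pi_0$ for $n'=\lceil4n\rceil$ rounds. Let $V$ be the operator of this mixture, and let $\bar p_t$ be the mean of $p_i$ under $\mathsf p_{\hat\Phi}(\cdot\mid q_t,S_t)$. The experiment returns
$$\tilde\Phi=\hat\Phi+(n'V)^{-1}\sum_t(p_{i_t}-\bar p_t)q_t^\top+(n'V)^{-1/2}Z.\tag{2}$$
Lemma 1 will let us treat $\tilde\Phi$ as Gaussian, with mean $\Phi^*$ and known precision at least $nV(\pi)$.

### 3.2 Estimation of Subspace

Let $H_0$ be spanned by the intercept direction and the rows of $\hat\Phi$. Put
$$A(\pi)=\mathbb E\,\mathcal I_{\hat\Phi}(q,S),\qquad\mathcal A=\{A(\pi):\pi\in\Pi\}.$$
The set $\mathcal A$ is convex and compact, since $\Pi$ is convex and weak-\* compact.

For $H\supseteq H_0$, let $\pi_H$ be the conditional average of $\pi$ given $P_Hq$. The reference model depends only on $P_Hq$, while $P_{H^\perp}q$ is an independent standard normal vector in $H^\perp$. Hence $\pi_H\in\Pi$ whenever $\pi\in\Pi$, and
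$$\|X\|_{\pi_H}^2=\|XP_H\|_\pi^2+\|A(\pi)^{1/2}XP_{H^\perp}\|_F^2.\tag{3}$$

Set
$$\alpha=\frac{c_0\varepsilon}{r\sqrt\ell},\qquad\Lambda=C_0r\ell^3,\qquad\gamma=\frac1{\Lambda^2d},\qquad n=\Lambda^4D.$$
The scaled residual is $E=\alpha^{-1}\Phi^*P_{H^\perp}$.

Suppose $F^\top F\preceq A(\pi)$ for some $\pi\in\Pi$. Run an experiment of size $n/\alpha^2$ with $\pi_H$. By (3), the matrix $\alpha^{-1}F\tilde\Phi P_{H^\perp}$ has mean $FE$ and known covariance at most $I/n$. Adding independent Gaussian noise turns it into
$$FE+Z/\sqrt n.$$
We call this *querying* $F$.

A *probe* is an element of the symmetric convex body
$$\mathcal X=\{x\in\mathbb R^d:xx^\top\preceq A\text{ for some }A\in\mathcal A\}.$$
Querying a probe $x$ gives a noisy copy of $E^\top x$. Our aim is to enlarge $H$ until
$$\operatorname{res}(H):=\max_{x\in\mathcal X}\|E^\top x\|\le1.$$

By the Kiefer–Wolfowitz theorem, there are coordinates in which $\mathcal X$ lies in the unit ball and carries a distribution $\omega_0$ with second moment $I/d$. Algorithm 1 uses these coordinates.

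**Algorithm 1 (Subspace search).** Start with $H=H_0$ and no stored probes. Let $U\in\mathbb R^{d\times k}$ hold the stored probes, and put $Y=E^\top U$. Repeat the following steps $\lceil C_1r\ell\rceil$ times.

1. **Propose** a distribution $\omega$ on $\mathcal X$.
   - *Scan, if $\log N\le\sqrt d$.* Let $A_0$ maximize the determinant over $\mathcal A$. Query $A_0^{1/2}$ twice and multiply the answers by $A_0^{-1/2}$, obtaining $\hat E_1,\hat E_2$. Let $\hat A\in\mathcal A$ maximize $\operatorname{tr}(A\hat E_1\hat E_2^\top)$. Query $\hat A^{1/2}$, and let $a$ be the top left singular vector of the answer. Take $\omega$ to be the point mass at $\hat A^{1/2}a$.
   - *Amplify, otherwise.* Query each stored probe three times, obtaining estimates $\hat Y_1,\hat Y_2,\hat Y_3$ of $Y$. Let $(\lambda_j,a_j)$ be orthonormal eigenpairs of $\operatorname{sym}(\hat Y_1^\top\hat Y_2)+\gamma I$, and put $w_j=\hat Y_3a_j$. Query $I/\sqrt d$ and multiply by $\sqrt d$, obtaining $\hat E$. For each $\lambda_j>0$, apply Lemma 2 to $y=\hat Ew_j$, with $t^2=\lambda_j/(16k)$ and $\sigma^2=d\|w_j\|^2/n$. Take $\omega$ to be the uniform mixture of these outputs and $\omega_0$.
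2. **Select** one probe for each power of two $s$ with $1\le s\le\Lambda^2/\gamma$. Draw $x_1,\dots,x_s$ from $\omega$. Query twice the matrix with rows $x_i^\top/\sqrt s$, and query each stored probe twice. For each $i$, this gives two estimates $\hat Y'_1,\hat Y'_2$ of $E^\top[x_i/\sqrt s,\,U]$. Keep the $x_i$ for which $\operatorname{sym}(\hat Y_1'^\top\hat Y_2')+\gamma I$ has the largest Schur complement onto its first coordinate.
3. **Absorb.** Store each kept probe, query it, and add the answer to the span of $H$.

The constant $c_0$ is chosen small, then $C_1$ large, and then $C_0$ large.

### 3.3 Elimination Stage

**Algorithm 2 (Search and eliminate).** Take $\varepsilon=\varepsilon_0$, where $1/\varepsilon_0$ is a sufficiently large $\mathrm{poly}$. Obtain a first reference by playing $\pi_0$, as described in Section S.2.5. In each epoch:

1. Run Algorithm 1 to obtain $H$, and put $h=\dim H$.
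2. Choose $\pi\in\Pi$ to maximize the determinant of the form $\|\cdot\|_\pi^2$ on $\{X:X=XP_H\}$. Run an experiment of size $n_1=Cdh(L+\ell)/\varepsilon^2$ with $\pi_H$, and record $\Psi=\tilde\Phi P_H$.
3. Repeat steps 1 and 2 independently $C\ell$ times. Choose $\Phi'\in\Theta$ within $\|\cdot\|_\Pi$-distance $\varepsilon/64$ of more than half of the recorded matrices. If none exists, take $\Phi'=\hat\Phi$.
4. Start the next epoch with $(\Phi',\varepsilon/2)$.

## 4 Theory

### 4.1 Assumptions

**Assumption 1 (Users).** The users are independent, with $q_t=(1,g_t)$ and $g_t\sim N(0,I_{d_1-1})$.

An intercept together with any known nondegenerate Gaussian vector takes this form after a linear change of variables. That change preserves the rank.

**Assumption 2 (Parameter).** For known $r$ and $B$, we have $\operatorname{rank}\Phi^*\le r$ and $\max_i\|\Phi^{*\top}p_i\|\le B$.

Thus $B$ bounds the root mean square utility of each item.

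### 4.2 Main Results

The first lemma justifies the Gaussian description of an experiment.

**Lemma 1 (Gaussian approximation).** *Under Assumptions 1 and 2, consider a valid epoch with $1/T\le\varepsilon\le\varepsilon_0$ and an experiment with $1\le n\varepsilon^2\le\mathrm{poly}$. The law of (2) is within total variation distance $\mathrm{poly}\cdot\sqrt\varepsilon$ of $N(\Phi^*,2(n'V)^{-1})$. Moreover, $n'V/2\succeq nV(\pi)$.*

The next lemma drives the amplification. For a symmetric convex body $\mathcal X$, write $|u|=\max_{x\in\mathcal X}\langle x,u\rangle$. A squared signal-to-noise ratio of order $d$ suffices to optimize $\langle x,u\rangle$ up to a constant. The lemma says that a fraction of that ratio still yields nearly the same fraction of the optimum, in root mean square.

**Lemma 2 (Weak optimization in every norm).** *Let $\mathcal X$ be a symmetric convex body in the unit ball of $\mathbb R^d$, carrying a distribution $\omega_0$ with second moment $I/d$. For all $t,\sigma>0$, there is a map from $y\in\mathbb R^d$ to distributions $\omega_y$ on $\mathcal X$ with the following property. If $|u|\ge t$ and $y\sim N(u,\sigma^2I)$, then with probability at least $c$,*
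$$\int\langle x,u\rangle^2\,d\omega_y(x)\ge c\,t^2\min\Big\{1,\frac{t^4}{\sigma^4d^2\log^4(ed)}\Big\}.$$

**Proposition 1 (Accuracy of the subspace).** *In a valid epoch with exactly Gaussian experiments, Algorithm 1 makes $O(r^2\ell^4)$ queries and returns $H$ of dimension $O(r\ell^2)$. With probability at least $0.98$, it satisfies $\operatorname{res}(H)\le1$.*

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, for every catalog and every $K$, Algorithm 2 satisfies*
$$\mathcal R_T\le Cr^4\ell^C\sqrt{DT}+C_B(d_1d_2\ell)^C.$$

**Theorem 2 (Lower bound).** *Let $d_1\ge2$, $d_2\ge3$, $N\ge Kd_2$, $B\ge1+\log K$ and $T\ge CD^2$. Suppose $r\ge2$, or $r=K=1$. Under Assumption 1, there is a catalog of at most $N$ items on which every policy has*
$$\mathcal R_T\ge c\sqrt{DT}/\ell$$
*for some $\Phi^*$ satisfying Assumption 2.*

Let $\mathcal R_T^*$ be the minimax regret over $\Phi^*\in\Theta$, maximized over catalogs.

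**Corollary 1 (Minimax regret).** *Under the conditions of Theorem 2, with $r$ fixed and $T\ge C_B(d_1d_2K)^C$, we have $\mathcal R_T^*=\tilde\Theta(\sqrt{DT})$. If also $\log N\ge d_2$, then*
$$\mathcal R_T^*=\tilde\Theta(\sqrt T)\times\begin{cases}d_2,&d_1\le d_2^{3/2},\\ d_1^{1/4}d_2^{5/8},&d_2^{3/2}\le d_1\le d_2^{5/2},\\ d_1^{1/2},&d_1\ge d_2^{5/2}.\end{cases}$$

# Supplementary Materials

## S.1 Future Directions

We have not optimized the factor $r^4$ or the additive term in Theorem 1. The policy optimizes over rules, and the map in Lemma 2 comes from a minimax argument, so we make no claim about running time. Identity (3) uses Gaussian users. We do not know the minimax rate for arbitrary user laws.

## S.2 Technical Proofs

### S.2.1 Proof Sketch and Tools

For the upper bound, we measure the novelty of a probe relative to the stored ones. While the residual is large, each iteration finds a novel probe with constant probability. A determinant in the $r$-dimensional row space limits how often this can happen. For the lower bound, we build a separate catalog for each term of $D$.

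Besides standard concentration and information inequalities, we use two published results. In both, $g$ is a standard normal vector in $\mathbb R^d$.

**Pisier's inequality** (Pisier, 1989, Chapter 2). For every norm $|\cdot|$ on $\mathbb R^d$ and every square-integrable $f:\mathbb R^d\to\mathbb R^d$, the matrix $M=\mathbb E[f(g)g^\top]$ satisfies
$$(\mathbb E|Mg|^2)^{1/2}\le C\log(ed)\,(\mathbb E|f(g)|^2)^{1/2}.$$

**Gaussian hypercontractivity** (Nelson, 1973). If $g$ and $\xi$ are jointly normal standard vectors with cross-covariance $aI$, then every real function $f$ satisfies $\|\mathbb E[f(g)\mid\xi]\|_2\le\|f(g)\|_{1+a^2}$.

For the upper bound we may assume $T\ge1/\varepsilon_0\ge\Lambda$, since otherwise the additive term covers the regret. A completed epoch lasts at least $\varepsilon^{-2}$ rounds. Hence every epoch that is reached has $\varepsilon\ge1/T$.

### S.2.2 Proof of Lemma 1

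Let $\psi$ be the logistic function. There is $\kappa=\kappa(B)>0$ such that $\mathbb E[\psi'(\theta^\top q)(w^\top q)^2]\ge\kappa$ whenever $\|\theta\|\le B$ and $\|w\|=1$. Indeed, the two linear forms are jointly Gaussian, with second moments at most $B^2$ and equal to $1$.

It follows that $V(\pi_0)\succeq(\kappa/d)I$. The set $\Pi$ contains $(1-\varepsilon)\hat\pi+\varepsilon\pi_0$, where $\hat\pi$ is optimal for $\hat\Phi$. Therefore
$$(\kappa\varepsilon/d)\|X\|_F^2\le\|X\|_\Pi^2\le d\|X\|_F^2.\tag{S1}$$

**Lemma 3 (Stability).** *Suppose $\|\Phi-\hat\Phi\|_\Pi\le\varepsilon/4$. Then, with $\zeta=\mathrm{poly}\cdot\sqrt\varepsilon\le1$:*

*(a) For every rule $\pi$ and every $X$,*
$$\big|\|X\|_{\pi,\Phi}^2-\|X\|_\pi^2\big|\le\zeta\big(\|X\|_\pi^2+(\kappa\varepsilon/d)\|X\|_F^2\big).$$
*In particular, $\|X\|_{\pi,\Phi}\le2\|X\|_\Pi$ for $\pi\in\Pi$.*

*(b) $|J(\pi,\Phi)-J(\pi,\hat\Phi)|\le\varepsilon/4$ for all $\pi\in\Pi$.*

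*(c) $\Pi(\Phi,\varepsilon/2)\subseteq\Pi$.*

*Proof.* By (S1), $\Delta=\Phi-\hat\Phi$ has Frobenius norm at most $\sqrt{d\varepsilon/\kappa}$. On the event $\|q\|\le C\sqrt{m\ell}$, all utilities therefore change by at most $\mathrm{poly}\cdot\sqrt\varepsilon$. Choice probabilities change by a factor $1\pm\zeta$. So do variances, because a variance is a minimum of mean squares. The complementary event contributes at most $T^{-9}\|X\|_F^2$. This proves (a).

Along $\hat\Phi+s\Delta$, the derivative of $R$ is the covariance of $\rho_i$ and $p_i^\top\Delta q$ under the choice distribution. Its expectation is at most $\frac12\|\Delta\|_{\pi,\hat\Phi+s\Delta}$ in absolute value. Integrating and using (a) gives (b).

For (c), suppose $\pi$ has gap $g>\varepsilon$ under $\hat\Phi$. Mix it with $\hat\pi$, giving $\pi$ weight $\varepsilon/g$. The mixture has gap $\varepsilon$ and lies in $\Pi$. By (b), it is worse than $\hat\pi$ under $\Phi$ by at least $\varepsilon/2$. By linearity, $\pi$ is worse than $\hat\pi$ by at least $g/2>\varepsilon/2$. ∎

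Now put $\Delta=\Phi^*-\hat\Phi$ and $\xi_t=V^{-1/2}[(p_{i_t}-\bar p_t)q_t^\top]$. We have $V\succeq\frac12V(\pi)+(\kappa\varepsilon/d)I$, which gives the last assertion of Lemma 1. Validity gives $\|V^{1/2}\Delta\|_F\le\varepsilon$.

Differentiating the mean of $p_{i_t}$ along $\hat\Phi+s\Delta$ shows that $\mathbb E\xi_t=V^{-1/2}\bar V\Delta$, where $\bar V$ averages the corresponding operators over $s\in[0,1]$. By Lemma 3(a),
$$\|\mathbb E\xi_t-V^{1/2}\Delta\|_F\le2\zeta\varepsilon.$$
The same comparison of choice probabilities gives $\|\operatorname{Cov}(\xi_t)-I\|\le\mathrm{poly}\cdot\sqrt\varepsilon$. Also $\|\xi_t\|_F\le2d\|q_t\|/\sqrt{\kappa\varepsilon}$. Combining this with the second-moment bound and the tail of $\|q_t\|$ gives $\mathbb E\|\xi_t\|_F^3\le\mathrm{poly}/\sqrt\varepsilon$.

For any measurable set $O$, the third directional derivatives of $x\mapsto\mathbb P(x+Z\in O)$ are bounded by an absolute constant. Apply Lindeberg's replacement argument to $n'^{-1/2}\sum_t\xi_t+Z$. Replacing the $\xi_t$ by Gaussians with the same mean and covariance changes its law by at most $\mathrm{poly}/\sqrt{n'\varepsilon}\le\mathrm{poly}\cdot\sqrt\varepsilon$.

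Since $\sqrt{n'}\varepsilon\le\mathrm{poly}$, the bounds on the mean and covariance put this Gaussian law within $\mathrm{poly}\cdot\sqrt\varepsilon$ of $N(\sqrt{n'}V^{1/2}\Delta,2I)$. The affine map in (2) finishes the proof. ∎

### S.2.3 Proof of Lemma 2

By scaling, take $\sigma=1$, and put $\ell_0=\log(ed)$. We have $\int\langle x,u\rangle^2d\omega_0\ge|u|^2/d$. Thus $\omega_0$ already suffices if $t<1$ or $|u|>t\sqrt d$. We mix $\omega_0$ into the final output, so it remains to treat $t\ge1$ and the compact set
$$\mathcal U=\{u:t\le|u|\le t\sqrt d\}.$$

**Step 1: every prior admits a good response.** Draw $u$ from any prior on $\mathcal U$. Consider the noisier observation $y'=u+vg$, where $v^2=1+\ell_0$. Put
$$\mu=\mathbb E[u\mid y'],\qquad\beta^2=\mathbb E|\mu|^2,\qquad\Sigma=\mathbb E(u-\mu)(u-\mu)^\top.$$
The vector $u$ is independent of $g$, and $\mu-u$ is orthogonal to functions of $y'$. Hence
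$$v\,\mathbb E[\mu g^\top]=\mathbb E[(\mu-u)(y'-u)^\top]=\Sigma.$$
Pisier's inequality, applied to $f(g)=\mathbb E[\mu\mid g]$, gives $\mathbb E|\Sigma g|\le C\ell_0v\beta$.

Let $Q$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $\tau=t^2/(4d)$. Since $|\cdot|\le\|\cdot\|$,
$$\mathbb E|(I-Q)(u-\mu)|\le\sqrt{d\tau}=t/2.$$
On the remaining directions, use $u-\mu=v(\mathbb E[g\mid y']-g)$. The covariance of $Qg$ is dominated by that of $\Sigma g/\tau$, so
$$\mathbb E|Q(u-\mu)|\le2v\,\mathbb E|Qg|\le\frac{2v}{\tau}\,\mathbb E|\Sigma g|\le\frac{Cd\ell_0^2\beta}{t^2}.$$
Consequently $t\le\mathbb E|u|\le\beta+t/2+Cd\ell_0^2\beta/t^2$. This gives
$$\beta\ge\beta_0:=ct\min\{1,t^2/(d\ell_0^2)\}.$$
Choose $x(y')\in\mathcal X$ with $\langle x,\mu\rangle=|\mu|$. Jensen's inequality gives $\mathbb E\langle x(y'),u\rangle^2\ge\beta_0^2$.

**Step 2: one response works for every $u$.** Over randomized maps $y'\mapsto x$, the payoff functions $u\mapsto\mathbb E_u\langle x(y'),u\rangle^2$ form a convex subset of $C(\mathcal U)$. Suppose none exceeds $\beta_0^2/2$ everywhere. Separating this set from the open convex set $\{f:f>\beta_0^2/2\}$ yields a prior that contradicts Step 1. So some randomized map has payoff above $\beta_0^2/2$ on all of $\mathcal U$. Fix it.

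**Step 3: from expectation to probability.** Given $y=u+\xi$, form $y'$ by adding independent $N(0,\ell_0I)$ noise. Let $\omega_y$ be the conditional law of $x(y')$ given $y$.

For fixed $u\in\mathcal U$, let $f(g)$ be the mean of $\langle x(u+vg),u\rangle^2$ over the randomization of the map. Then
$$\int\langle x,u\rangle^2d\omega_y=\mathbb E[f(g)\mid\xi].$$
We have $0\le f\le t^2d$ and $\|f\|_1\ge\beta_0^2/2$, so $\|f\|_\infty/\|f\|_1\le Cd^3\ell_0^4$. The cross-covariance of $g$ and $\xi$ is $I/v$. Hypercontractivity gives
$$\|\mathbb E[f\mid\xi]\|_2\le\|f\|_1\big(\|f\|_\infty/\|f\|_1\big)^{1/v^2}\le C\|f\|_1.$$
By the Paley–Zygmund inequality, $\mathbb E[f\mid\xi]\ge\beta_0^2/4$ with probability at least $c$. ∎

### S.2.4 Proof of Proposition 1

Each iteration uses $O(\ell)$ values of $s$. This gives the stated dimension and query counts. By choosing $C_0$ large, we can ensure $(k+1)\ell\le\Lambda/C_2$ throughout, for any desired constant $C_2$. By validity and (3), $\operatorname{res}(H_0)\le\varepsilon/\alpha\le\Lambda$. The residual never increases.

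Define the *novelty* of a probe by
$$\nu(x)=x^\top E(YY^\top+\gamma I)^{-1}E^\top x=\min_a\big\{\gamma^{-1}\|E^\top(x-Ua)\|^2+\|a\|^2\big\}.\tag{S2}$$
It is at most $\Lambda^2/\gamma$. Let $W$ be the row space of $E$, so $\dim W\le r$.

**Step 1: concentration.** The Gaussian bounds used in this step and in Step 3 fail with total probability at most $1/T$.

When $x$ is absorbed, a vector $E^\top x+z/\sqrt n$ with $z$ standard normal enters $H$. From then on, $\|E^\top x\|^2\le\|z\|^2/n\le Cm\ell/n$. Thus
$$\|Y\|^2\le\Lambda m/n\le\Lambda^{-3}.\tag{S3}$$

Let $Y'$ be any matrix whose Gram matrix the algorithm estimates, from $\hat Y'_i=Y'+Z_i/\sqrt n$. Its columns lie in $W$. We have $\|P_WZ_i\|^2\le C\Lambda$ and $\|Z_1^\top Z_2\|\le C\Lambda\sqrt m$. So the estimate $\hat\Gamma=\operatorname{sym}(\hat Y_1'^\top\hat Y_2')$ satisfies, for unit $a$,
$$|a^\top(\hat\Gamma-Y'^\top Y')a|\le C\|Y'a\|\sqrt{\Lambda/n}+C\Lambda\sqrt m/n.$$
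Since $n\ge\Lambda^4d\sqrt m$, we have $\Lambda\sqrt m/n\le\gamma/\Lambda$. It follows that
$$\tfrac12(Y'^\top Y'+\gamma I)\preceq\hat\Gamma+\gamma I\preceq2(Y'^\top Y'+\gamma I).\tag{S4}$$
For $Y'=Y$, (S3) also gives
$$\|\hat\Gamma-Y^\top Y\|\le\gamma/2.\tag{S5}$$

Suppose that an iteration starts with $\operatorname{res}(H)>1$ and that (S3) holds. Steps 2 and 3 show that, with probability at least $c$, some component of $\omega$ has mean novelty at least $\Lambda$.

**Step 2: the scan.** Here $L=\log N$. With probability at least $0.9$, every difference $b=p_i-p_j$, including those with index $0$, satisfies
$$\big|\langle\hat E_1^\top b,\hat E_2^\top b\rangle-\|E^\top b\|^2\big|\le\tfrac12\|E^\top b\|^2+C\,\frac{\sqrt{mL}+L}{n}\,b^\top A_0^{-1}b.$$
Every $A\in\mathcal A$ is a nonnegative combination of the matrices $bb^\top$. Optimality of $A_0$ gives $\operatorname{tr}(A_0^{-1}A)\le d$. Therefore
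$$|\operatorname{tr}(A\hat E_1\hat E_2^\top)-\operatorname{tr}(AEE^\top)|\le\tfrac12\operatorname{tr}(AEE^\top)+\tfrac1{16}.$$

Some $A$ has $\operatorname{tr}(AEE^\top)\ge1$. Hence $\operatorname{tr}(\hat AEE^\top)\ge1/4$, and so $\|\hat A^{1/2}E\|\ge1/(2\sqrt r)$. With probability at least $0.9$, the noise in the last query has norm at most $C\sqrt{(m+d)/n}\le1/(8\sqrt r)$. The proposed probe then has $\|E^\top x\|\ge1/(4\sqrt r)$. By (S3), $\nu(x)\ge\Lambda^2/(32r)\ge\Lambda$.

**Step 3: amplification.** Here $n\ge\Lambda^4d^{5/4}\sqrt m$. Choose $x^*\in\mathcal X$ such that $f=E^\top x^*$ has norm one.

If $\nu(x^*)\ge1/(2\gamma)$, then
$$\int\nu\,d\omega_0\ge\nu(x^*)/d\ge\Lambda^2/2,$$
and the component $\omega_0$ suffices. This case includes $k=0$.

Otherwise,
$$f^\top Y(Y^\top Y+\gamma I)^{-1}Y^\top f=1-\gamma\nu(x^*)\ge\tfrac12.$$
By (S4), $\sum_j\langle f,Ya_j\rangle^2/\lambda_j\ge1/4$. So one eigenpair $(\lambda,a)$ has $\langle f,Ya\rangle^2\ge\lambda/(4k)$. By (S3) and (S5),
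$$\gamma/2\le\lambda\le3\Lambda^{-2},\qquad\|Y^\top Ya\|\le2\lambda.$$

Write the corresponding vector as $w=Ya+z/\sqrt n$, and put $u=Ew$. The fresh noise satisfies $\langle f,z\rangle^2\le C\ell$, $\|P_Wz\|^2\le C\Lambda$ and $\|z\|^2\le Cm\ell$. It follows that
$$|u|\ge|\langle f,w\rangle|\ge\sqrt{\lambda/(16k)},\qquad\sigma^2=\frac{d\|w\|^2}{n}\le\frac{C\Lambda md}{n^2}.$$
Also $\|Y^\top w\|\le C\lambda$ and $\|P_Ww\|^2\le C\lambda$. Cauchy–Schwarz, with the test vector $P_Ww$, now gives
$$\nu(x)\ge\frac{\langle x,u\rangle^2}{\|Y^\top w\|^2+\gamma\|P_Ww\|^2}\ge\frac{c\,\langle x,u\rangle^2}{\lambda^2}.$$

Given $w$, the vector $\hat Ew$ has law $N(u,\sigma^2I)$. By Lemma 2, with probability at least $c$ the resulting distribution has mean novelty at least
$$c\min\Big\{\frac1{k\lambda},\ \frac{\lambda n^4}{k^3\Lambda^2\ell^4m^2d^4}\Big\}\ge\Lambda.$$
For the first term we used $\lambda\le3\Lambda^{-2}$ and $k\le\Lambda/C_2$. For the second we used $\lambda\ge1/(2\Lambda^2d)$ and $n^4\ge\Lambda^{16}m^2d^5$. This last comparison is the source of the exponent $5/8$.

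**Step 4: selection.** The mixture has at most $k+1$ components, so $\int\nu\,d\omega\ge C_2\ell$. Summing over the $O(\ell)$ scales,
$$\nu\le7+\sum_s14s\,\mathbf 1\{\nu\ge7s\}.$$
Hence some scale has $\omega(\nu\ge7s)\ge1/s$. With probability at least $1-1/e$, one of its $s$ draws has novelty at least $7s$.

For $Y'=E^\top[x/\sqrt s,\,U]$, the Schur complement of $Y'^\top Y'+\gamma I$ onto the first coordinate is $\gamma(1+\nu(x)/s)$. By (S4), the algorithm estimates it within a factor of two. The kept probe therefore has $1+\nu/s\ge2$, and so $\nu\ge1$.

**Step 5: the potential.** Let $E_0$ be the initial residual, and consider
$$\det(I+E_0^\top UU^\top E_0/\gamma).$$
It starts at one, never decreases, and is at most $(1+k\Lambda^2/\gamma)^r\le e^{Cr\ell}$.

By the minimum formula in (S2), novelty computed with $E_0$ is at least novelty computed with $E$. So storing a probe with $\nu\ge1$ at least doubles the determinant. This can happen in at most $Cr\ell$ iterations.

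While $\operatorname{res}(H)>1$ and (S3) holds, each iteration stores such a probe with conditional probability at least $c$. Taking expectations, the probability that the final residual exceeds one is at most $C/(cC_1)+1/T\le0.02$. ∎

### S.2.5 Proof of Theorem 1

**One run of steps 1 and 2.** Consider a valid epoch. By Lemma 1 and the choice of $\varepsilon_0$, all experiments in the run can be coupled with exactly Gaussian ones, with failure probability at most $0.01$. Write
$$\Psi-\Phi^*=\Xi-\alpha E,\qquad\Xi=(\tilde\Phi-\Phi^*)P_H.$$

We first bound the residual for all rules in $\Pi$, including those that depend on the whole of $q$. Pointwise,
$$(Eq)^\top\mathcal I_{\hat\Phi}(Eq)\le\|P_Wq\|^2\operatorname{tr}(E^\top\mathcal I_{\hat\Phi}E).$$
If $\operatorname{res}(H)\le1$, then $\operatorname{tr}(E^\top AE)\le r$ for every $A\in\mathcal A$. Since some $A\in\mathcal A$ dominates $(\kappa\varepsilon/d)I$, also $\|E\|_F^2\le rd/(\kappa\varepsilon)$. Truncating $\|P_Wq\|^2$ at $C(r+\ell)$ gives
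$$\|E\|_\Pi^2\le Cr(r+\ell)+T^{-9}\|E\|_F^2\le Cr^2\ell.$$
Thus $\|\alpha E\|_\Pi\le\varepsilon/128$ when $c_0$ is small.

Next, let $V_H(\pi)$ be the operator of $\|\cdot\|_\pi^2$ on $\{X=XP_H\}$, and let $V_0$ be the chosen determinant maximizer. Optimality gives
$$\operatorname{tr}(V_0^{-1}V_H(\pi))\le dh\quad\text{for all }\pi\in\Pi.$$
In particular, $V_0\succeq\kappa\varepsilon I/(d^2h)$. By (3), the covariance of $\Xi$ is at most $V_0^{-1}/n_1$.

For fixed $q$ and a difference $b=p_i-p_j$, the variable $b^\top\Xi q$ is centered normal. Its variance is at most
$$v(b,q)=\|V_0^{-1/2}(bq^\top P_H)\|_F^2/n_1.$$
The variable $M(q)=\max_b(b^\top\Xi q)^2/v(b,q)$ satisfies
$$\mathbb E\big(M(q)-C(L+\ell)\big)_+\le T^{-9}.$$
If $L=\log N$, this follows from a union bound. If $L=d$, it holds because $\Xi q$ is Gaussian in $\mathbb R^d$, so $M(q)$ is dominated by a $\chi^2_d$ variable.

Expand $\mathcal I_{\hat\Phi}=\frac12\sum_{i,j}\mathsf p_{\hat\Phi}(i)\mathsf p_{\hat\Phi}(j)(p_i-p_j)(p_i-p_j)^\top$. Under any $\pi\in\Pi$, the resulting weighted mean of $v(b,q)$ is at most $dh/n_1$. The lower bound on $V_0$ makes the excess of $M(q)$ negligible. Therefore
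$$\mathbb E\|\Xi\|_\Pi^2\le C(L+\ell)dh/n_1.$$
By Markov's inequality and the choice of $n_1$, $\|\Xi\|_\Pi\le\varepsilon/128$ with probability at least $0.99$. So each run has $\|\Psi-\Phi^*\|_\Pi\le\varepsilon/64$ with probability at least $0.9$.

**The next epoch is valid.** With probability at least $1-T^{-2}$, more than half of the runs succeed. Then $\Phi^*$ is an admissible choice in step 3, and every admissible choice has $\|\Phi'-\Phi^*\|_\Pi\le\varepsilon/32$.

Lemma 3 applies to $\Phi'$. By parts (a) and (c), the next epoch's norm is at most twice the current one. The new error is thus at most $(\varepsilon/2)/8$.

**The first epoch is valid.** Under $\pi_0$, each row of $\Phi^*$ is the parameter of a logistic regression. Its population loss is $\kappa$-strongly convex on the ball of radius $B$, and its stochastic gradients have second moment at most $m$. Averaged projected stochastic gradient descent on $n_0$ samples therefore has mean squared error at most $C_B\sqrt{m/n_0}$.

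Repeat this estimate $C\ell$ times and take the same majority vote, now in Frobenius norm. After $\mathrm{poly}$ rounds we obtain $\hat\Phi\in\Theta$ with $\|\hat\Phi-\Phi^*\|_F\le\varepsilon_0/(8\sqrt d)$, with probability at least $1-T^{-2}$. By (S1), the epoch is valid.

**Summing the regret.** In a valid epoch, Lemma 3(c) puts the optimal rule in $\Pi$. By Lemma 3(b), every rule in $\Pi$ loses at most $3\varepsilon/2$ per round. Including $\pi_0$, each round of an experiment costs at most $3\varepsilon$.

By Proposition 1 and the values of $n$, $\alpha$ and $n_1$, an epoch lasts at most $Q/\varepsilon^2$ rounds, where $Q=Cr^8\ell^CD$. Epochs with $\varepsilon\ge\sqrt{Q/T}$ cost $O(\sqrt{QT})$ by a geometric sum. All later rounds together cost at most $3\sqrt{QT}$. Initialization and failure events contribute $\mathrm{poly}$. ∎

### S.2.6 Proof of Theorem 2

In this section put $m=d_1-1$, $d=d_2-1$ and $N'=\lfloor N/K\rfloor\ge d+1$. A *type* $p\in\mathbb R^d$ consists of $K$ identical items with feature $(1,p)$ and revenue one. We use at most $N'$ types. We bound Bayes regret, so we may assume that the policy is deterministic.

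In Parts 1–3, types lie in the unit ball and include $0$. The utility of type $p$ is
$$-\log K+\langle u,p\rangle z_t,\qquad z_t=\langle\theta,g_t\rangle,\qquad\theta\sim N(0,\eta^2I/m),$$
where $u$ is a unit vector. The parameter has rank at most two, and rank at most one if $K=1$. Let $\mathbb P_u$ be the law of the experiment, and let $\mathbb P_0$ be the law with $\theta=0$.

We always take $T\eta^2\le D$. Since $T\ge CD^2$, both $\eta$ and $T\eta^4$ are as small as we wish. Assumption 2 can fail only if $\|\theta\|>1$. That event contributes at most $T\eta^2$ to the Bayes regret.

For an offered item $i$ of type $p$, write $c_{ti}=\langle u,p\rangle$, and put $c_t^2=K^{-1}\sum_{i\in S_t}c_{ti}^2$. Revenue equals $w/(1+w)$, where $w=K^{-1}\sum_{i\in S_t}e^{c_{ti}z_t}$, and is at most $\frac12+\frac14(w-1)$. Comparing with $K$ copies of the best type, the regret in round $t$ is at least
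$$\frac14\Big[\max_p\langle u,p\rangle z_t-\frac{z_t}K\sum_{i\in S_t}c_{ti}\Big]-Cz_t^2e^{|z_t|}.\tag{S6}$$
The bracket is nonnegative. The remainders have total expectation $O(T\eta^2)$, which is negligible against $\eta T$.

**A sufficient condition.** Suppose that $u$ is itself a type, and that $\sum_tc_t^2\le T/100$ with probability at least $1/2$. With probability at least $3/4$,
$$\|\theta\|\ge c\eta,\qquad\sum_t(z_t)_+\ge0.3\,T\|\theta\|,\qquad\sum_tz_t^2\le2T\|\theta\|^2.$$
Cauchy–Schwarz in (S6) then shows that the Bayes regret is at least $c\eta T$.

**Lemma 4 (Information about the user factor).** *Let the utilities be $-\log K+c_{ti}z_t$, for any coefficients $c_{ti}\in[-1,1]$ determined by the past and $g_t$. Suppose that always $\sum_tc_t^2\le b$, where $b\ge T\eta^2$. Let $\hat\theta_t$ be the posterior mean of $\theta$, and let $\mathbb Q$ be the law of the observations. Then*
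$$\mathbb E\|\hat\theta_T\|^2\le C\ell b\eta^4/m,\qquad\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_0)\le C\ell^2b^2\eta^4/m+CT\eta^4.$$

*Proof.* Under $\mathbb P_0$, each offered item has probability at most $1/K$. Put $c_{t0}=0$, and let $\bar c_t$ be the mean coefficient under this choice distribution. The likelihood ratio of outcome $i$ is
$$1+(c_{ti}-\bar c_t)z_t+O(z_t^2e^{2|z_t|}).$$
Bound KL by $\chi^2$ in each round. The mutual information between $\theta$ and the observations is then at most
$$2b\,\mathbb E\max_tz_t^2+CT\eta^4\le C\ell b\eta^2.$$
A distribution with mean $\hat\theta$ has divergence at least $m\|\hat\theta\|^2/(2\eta^2)$ from the prior. This proves the first bound.

Averaging the likelihood ratio over the posterior replaces $z_t$ in its linear term by $\hat z_t=\langle\hat\theta_{t-1},g_t\rangle$. Hence
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_0)\le2b\,\mathbb E\max_t\hat z_t^2+CT\eta^4.$$
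Given the past, $\hat z_t$ is normal with variance $\|\hat\theta_{t-1}\|^2$. Truncation at $C\ell$ times this variance, followed by Doob's inequality, gives $\mathbb E\max_t\hat z_t^2\le C\ell\,\mathbb E\|\hat\theta_T\|^2$. ∎

Every application below has $b\ge T/d\ge T\eta^2$.

**Part 1: the term $d_1$.** Use the types $0,\pm e_1$, with $u=e_1$ and $\eta^2=cm/(\ell T)$. Lemma 4 with $b=T$ gives $\mathbb E|\hat z_t|\le\eta/4$, whereas $\mathbb E|z_t|\ge\eta/2$. By (S6), the regret is at least $c\sqrt{mT/\ell}$.

**Part 2: the search term for small catalogs.** Suppose $d\ge400$. Use the types $0,e_1,\dots,e_d$, and draw $u$ uniformly from the basis vectors. Put $b=4T/d$ and $\eta^2=cd\sqrt m/(\ell T)$.

Under $\mathbb P_0$, the event $\sum_tc_t^2>b$ has probability at most $1/4$ on average over $u$. Modify $\mathbb P_u$ by switching the signal off from the first round that would exceed this budget. This does not change the probability that the policy exceeds it. Lemma 4 and Pinsker's inequality then bound the average probability by $1/2$.

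The sufficient condition gives regret at least $c\sqrt{d\sqrt m\,T/\ell}$.

**Part 3: the search term for large catalogs.** Put $\lambda=\frac12\min\{L,\sqrt{d_2}\}$. If $\lambda\le C\ell$, Parts 1 and 2 already give the search term within the claimed factor of $\ell$. So assume $\lambda\ge C\ell$ for a large $C$. Then $\lambda\le\sqrt d$ and $M=\lfloor e^\lambda\rfloor\le N'-1$.

Draw $M$ types independently and uniformly from the unit sphere, and add the type $0$. Put $T'=KT$ and $a=C_3\sqrt{\ell/d}$, with $C_3$ a large constant. Call $p$ *useful for $u$* if $|\langle u,p\rangle|>a$. We show that the policy is unlikely ever to offer a useful type.

*(i) Likelihood ratios.* Define $\mathbb Q_u$ by setting the coefficient of every useful type to zero. It agrees with $\mathbb P_u$ until such a type is offered. Take
$$\eta^2=c\,d\sqrt{m\lambda}/(\ell^2T).$$
Lemma 4 with $b=Ta^2$ gives $\mathrm{KL}(\mathbb Q_u\|\mathbb P_0)\le\lambda/100$.

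Let $\mathcal L_t(u)$ be the likelihood ratio of $\mathbb Q_u$ to $\mathbb P_0$ after $t$ rounds. By Ville's inequality, the event $\max_t\mathcal L_t(u)>e^{\lambda/4}$ has $\mathbb P_0$-probability at most $e^{-\lambda/4}$. By data processing, its $\mathbb Q_u$-probability is at most
$$\frac{\lambda/100+\log2}{\lambda/4}\le\frac1{20}.$$

For the moment, draw $u$ uniformly from the whole sphere, independently of the catalog. Call the joint law $\mathbb Q$, and let $\bar{\mathcal L}_t$ be the spherical average of $\mathcal L_t$. By a change of measure at the first crossing, $\mathbb Q(\min_t\bar{\mathcal L}_t<1/20)\le1/20$.

Call $u$ *alive at time $t$* if $\mathcal L_s(u)\le e^{\lambda/4}$ and $\bar{\mathcal L}_s\ge1/20$ for all $s\le t$. It stays alive throughout with probability at least $0.9$. Let $\mu_t$ be the posterior of $u$ restricted to the alive vectors, without renormalization. It has mass at most one and density at most $e^\lambda$.

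*(ii) Few types look useful.* Put
$$G_t(p)=\mu_t\{u:|\langle u,p\rangle|>a\},$$
and call $p$ *flagged at time $t$* if $G_t(p)>T'^{-3}$. No type is flagged at time zero.

Fix a measure $\mu$ on the sphere with mass at most one and density at most $e^\lambda$. With $j=\lceil3\log T'\rceil\le\lambda$, consider the seminorm
$$f(p)=\Big(\int|\langle u,p\rangle|^j\,d\mu(u)\Big)^{1/j}.$$
Its mean over the sphere is at most $C\sqrt{j/d}$. Raising the exponent from $j$ to $\lambda$ and using the density bound shows that its Lipschitz constant is at most $C\sqrt{\lambda/d}$. By concentration on the sphere,
$$f(p)\le C\sqrt{j/d}+C\lambda/d\le a/e$$
except with probability $e^{-5\lambda}$. The last inequality is where $\lambda\le\sqrt d$ is needed. By Markov's inequality, a random type independent of $\mu$ is therefore flagged with probability at most $e^{-5\lambda}$.

Now fix the users. There are at most $e^{3\lambda T'}$ sequences of offered type indices and outcomes of length at most $T$. For each sequence, $\mu_t$ depends only on the at most $T'$ types that were offered. The probability that at least $T'$ other types are flagged is at most
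$$(Me^{-5\lambda})^{T'}\le e^{-4\lambda T'}.$$
So, except with probability $e^{-\lambda T'}$,
$$\text{every history has at most }2T'\text{ flagged types.}\tag{S7}$$

We need one more uniform statement. For a complete history, define
$$\varphi(u)=\mathcal L_T(u)\,\mathbf 1\{u\text{ is alive at time }T,\text{ and no offered type is useful for }u\}.$$
This function lies in $[0,e^{\lambda/4}]$ and is independent of the types not offered. Hoeffding's inequality and the same union bound show that, except with probability $\exp(3\lambda T'-ce^{\lambda/2})$, every complete history satisfies
$$\frac1M\sum_{p\ne0}\varphi(p)\ge\Big(1-\frac{T'}M\Big)\Big(\int\varphi(u)\,du-0.01\Big).\tag{S8}$$
Here the sum is over types and $du$ is the uniform probability measure.

Since $\lambda\ge C\ell$, we can fix a catalog for which (S7) and (S8) both hold with probability at least $0.99$ over the users. This choice does not depend on the policy.

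*(iii) Flagged types are rarely useful.* Let $\mathsf q_t$ be the conditional $\mathbb Q$-probability of the outcome observed in round $t$, given the past and $g_t$. Bayes' formula gives
$$\mathsf q_t\,G_t(p)\le G_{t-1}(p).$$
If $p$ is flagged for the first time at $t$, the right side is at most $T'^{-3}$.

Sum this inequality over the $T$ rounds, the at most $K+1$ outcomes, and the newly flagged types, counting only histories with at most $2T'$ flags. On (S7), the event that some type is useful when first flagged, with $u$ still alive, thus has probability at most
$$T(K+1)\cdot2T'\cdot T'^{-3}\le4/T'.$$

An offered type that has not been flagged is useful, with $u$ alive, with conditional probability at most $T'^{-3}$. At most $T'$ types are offered. Consequently,
$$\mathbb E_0\int\varphi(u)\,du=\mathbb Q(u\text{ stays alive and no useful type is offered})\ge0.9-0.01-5/T'\ge0.8.$$

*(iv) Placing $u$ in the catalog.* Now draw $u$ uniformly from the $M$ nonzero types. The probability that no useful type is offered is at least $\mathbb E_0\,M^{-1}\sum_{p\ne0}\varphi(p)$.

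Given the users, $\int\varphi(u)\,du$ has $\mathbb P_0$-expectation at most one. So the users for which (S8) fails remove at most $0.01$ from its mean. By (S8), the probability above is at least $(1-T'/M)\cdot0.78\ge1/2$.

When no useful type is offered, $\sum_tc_t^2\le Ta^2\le T/100$. The sufficient condition gives regret at least
$$c\eta T\ge c\sqrt{d\sqrt{m\lambda}\,T}\big/\ell.$$

**Part 4: the term $d_2L$.** We adapt the standard product construction (Lattimore and Szepesvári, 2020, Chapter 24). Put
$$k=\big\lfloor\min\{\log N'/\log d,\ d/2\}\big\rfloor,\qquad w=\lfloor d/k\rfloor\ge2.$$
Then $k\ge\max\{1,cL/\ell\}$. Use the $w^k\le N'$ types formed by concatenating $k$ basis vectors of $\mathbb R^w$.

Draw a target coordinate uniformly in each block. A type has utility $-\log K$ plus $\eta$ times its number of matches, where $\eta^2=cw/T$. This parameter has rank at most one, and $k\eta\le1$.

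Let $f_{tj}$ be the fraction of the $K$ slots that match in block $j$. The regret in round $t$ is at least $c\eta\sum_j(1-f_{tj})$. Removing the signal of block $j$ changes the choice distribution by KL divergence at most $C\eta^2f_{tj}$. Without that signal, the expectation of $\sum_tf_{tj}$, averaged over the block's target, is at most $T/w$. Pinsker's and Jensen's inequalities give
$$\mathbb E\sum_tf_{tj}\le\frac Tw+T\sqrt{\frac{C\eta^2T}w}\le\frac{3T}4.$$
The regret is therefore at least $ck\sqrt{wT}\ge c\sqrt{dLT/\ell}$.

Choosing the catalog that corresponds to the largest term of $D$ proves Theorem 2. Corollary 1 follows from the two theorems by comparing the terms in (1). ∎
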